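# Minimax optimality of goal-oriented low-rank approximations among all continuous parameterizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a linear–Gaussian inverse problem with a $p$-dimensional quantity of interest (QoI), Spantini, Cui, Willcox, Tenorio and Marzouk identified the rank-$r$ negative update of the prior covariance of the QoI that is closest to its posterior covariance in geodesic distance. We remove the restriction to low-rank updates. A competing scheme may store any $m$ parameters that depend continuously on the forward operator, and may decode them arbitrarily. Its error is measured in the worst case over forward operators with the same goal-oriented matrix pencil. If $rp\le m\le\theta p$ with $\theta<r+1$, we prove that the smallest achievable error converges, as $p\to\infty$, to the error of the rank-$r$ update. For summable spectra with a nonzero tail, the gap has exact order $1/p$. We prove the corresponding result for the posterior mean, where equality holds at finite $p$, and for the whole posterior in every $f$-divergence, where the competitors need not be Gaussian. The proofs rest on an interlacing inequality for matrix families of small topological dimension.

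## 1. Introduction

In a large Bayesian inverse problem, the posterior covariance is usually too big to store. This remains true when only a function of the parameters is of interest, if that function is itself a discretized field. One must therefore choose a compressed format, and then choose an approximation within it. Existing optimality theory addresses the second choice. This paper addresses the first.

We consider the model

$$
\boldsymbol Y=G\boldsymbol X+\boldsymbol{\mathcal E},\qquad \boldsymbol Z=\mathcal O\boldsymbol X. \tag{1.1}
$$

The parameters $\boldsymbol X\sim\mathcal N(0,\Gamma_{\rm pr})$ in $\mathbb R^n$ and the noise $\boldsymbol{\mathcal E}\sim\mathcal N(0,\Gamma_{\rm obs})$ in $\mathbb R^d$ are independent, with symmetric positive definite (SPD) covariances. The goal operator $\mathcal O\in\mathbb R^{p\times n}$ has full row rank. Put $\Gamma_Z=\mathcal O\Gamma_{\rm pr}\mathcal O^\top$ and $\Gamma_Y=\Gamma_{\rm obs}+G\Gamma_{\rm pr}G^\top$. The posterior of the quantity of interest (QoI) $\boldsymbol Z$ is a Gaussian measure $\nu_{Z|Y}=\mathcal N(\mu_{Z|Y}(\boldsymbol Y),\Gamma_{Z|Y})$.

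The main theorem of Spantini et al. [22] gives the best approximation of $\Gamma_{Z|Y}$ of the form $\Gamma_Z-KK^\top$ with $\operatorname{rank}K\le r$. Its squared geodesic error is $\frac12\sum_{i>r}\ln^2(1-\lambda_i)$, where the $\lambda_i$ are the eigenvalues of a matrix pencil. Storing $K$ takes $rp$ numbers. The same budget could be spent on a sparse factor, a hierarchical matrix, a coarse description of many more than $r$ directions, or the weights of a network.

Our goal is to show that the same error formula governs all such alternatives. We compare the rank-$r$ update with every scheme whose parameters depend continuously on $G$, in the worst case over problems that share the pencil. As $p\to\infty$, no such scheme improves on the update by any fixed factor, even when it is allowed almost $(r+1)p$ parameters.

The theorem of [22] builds on [23], which proved optimality of the update used in [11] for the full parameter. Carere and Lie [7, 8] extended [23] to Hilbert spaces, to a family of divergences, and to joint approximation of the mean and covariance. Linear compression of the data is studied in [12], and linear reduction of nonlinear problems in [3, 25]. Plummer [19] recovers the goal-oriented Bayes risk of [22] from a decision-theoretic formulation. These results optimize within a prescribed format, typically one defined by a rank or a subspace. Other formats can be very effective for particular operators [1, 4, 13, 20]. We are not aware of an earlier sharp bound that applies across formats.

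Our way of counting parameters comes from the theory of nonlinear widths [10]. Exact widths of finite-dimensional $\ell_q$ balls are due to Stesin [24] and Khodulev [17]; see also Siegel [21]. For matrices, Gelfand widths of Schatten balls are known up to constants in most regimes [15]. Those results concern linear encoders and centrally symmetric sets. Here the encoder is nonlinear, the covariance updates have a fixed sign and spectrum, and we need the exact constant. We combine two classical devices, approximation by polyhedra and topological degree, with a deformation of the orthogonal group adapted to this problem.

Section 2 states the results. Section 3 evaluates the bounds in a simple example, and Section 4 concludes. Appendix A lists the standard facts that we use, and Appendix B contains the proofs.

## 2. Theory

Section 2.1 defines the problems and schemes to be compared. Sections 2.2–2.4 treat the covariance, the mean and the distribution in turn. The main result is Theorem 2.3.

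### 2.1. Optimality criteria: losses and parameter counts

As in [22], we compare SPD matrices using the geodesic distance

$$
d_{\mathcal R}^2(A,B)=\tfrac12\sum_i\ln^2\sigma_i,
$$

where $(\sigma_i)$ are the generalized eigenvalues of $(A,B)$. This distance is invariant under congruence.

Fix $\Gamma_{\rm pr}$, $\Gamma_{\rm obs}$, $\mathcal O$ and a forward operator $G_0$. Let $\mathcal G$ be the set of all $G$ for which the two matrices of the pencil

$$
\big(G\Gamma_{\rm pr}\mathcal O^\top\Gamma_Z^{-1}\mathcal O\Gamma_{\rm pr}G^\top,\ \Gamma_Y\big) \tag{2.1}
$$

are the same as for $G_0$. This set is compact. Let $(\lambda_i,q_i)_{i\le N}$ be the eigenpairs of (2.1) with positive eigenvalues, chosen so that

$$
1>\lambda_1\ge\dots\ge\lambda_N>0,\qquad q_i^\top\Gamma_Yq_j=\delta_{ij}/\lambda_i .
$$

For $N<i\le p$, set $\lambda_i=0$ and $q_i=0$. These quantities are common to all $G\in\mathcal G$. The directions $\widehat q_i=\mathcal O\Gamma_{\rm pr}G^\top q_i$ vary with $G$.

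An **$m$-parameter scheme** consists of two maps:

- a continuous encoder $\mathsf E$ from $\mathcal G$ to a metric space of covering dimension at most $m$, such as $\mathbb R^m$ or an $m$-dimensional manifold;
- an arbitrary decoder $\mathsf D$ defined on that space.

The scheme returns $\mathsf D(\mathsf E(G))$. Depending on the task, this is an SPD matrix, an estimator, or a conditional distribution. Both maps may use everything common to $\mathcal G$, and their computational cost is unrestricted. Any approximation class of dimension at most $m$, with a continuous rule for selecting an element, is an example.

### 2.2. Approximation of the posterior covariance of the QoI

The smallest worst-case error achievable with $m$ parameters is

$$
w_m=\inf_{(\mathsf E,\mathsf D)}\ \sup_{G\in\mathcal G}\ d_{\mathcal R}\big(\Gamma_{Z|Y},\mathsf D(\mathsf E(G))\big).
$$

We will express our bounds through

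$$
a_i=-\ln(1-\lambda_i),\qquad \eta_r^2=\frac12\sum_{i=r+1}^pa_i^2,\qquad S_r=\sum_{i=r+1}^pa_i,
$$

and, for $0\le r<s\le p$,

$$
V_{r,s}=\frac12\min_{t\in\mathbb R}\sum_{i=r+1}^s(a_i-t)^2 .
$$

#### 2.2.1. Background on optimal low-rank updates

Let $\mathcal M_r^Z=\{\Gamma_Z-KK^\top\succ0:\operatorname{rank}K\le r\}$.

**Theorem 2.1 (Spantini et al. [22]).** *The distance from $\Gamma_{Z|Y}$ to $\mathcal M_r^Z$ is $\eta_r$. It is attained by*

$$
\widetilde\Gamma_r=\Gamma_Z-\sum_{i\le r}\lambda_i\widehat q_i\widehat q_i^\top .
$$

This approximation is an $rp$-parameter scheme with the linear encoder

$$
\mathsf E(G)=(\widehat q_1,\dots,\widehat q_r). \tag{2.2}
$$

Hence $w_m\le\eta_r$ whenever $m\ge rp$.

#### 2.2.2. A simple competitor

One might conjecture that $w_{rp}=\eta_r$. This fails at finite $p$ whenever $\eta_r>0$. The same code (2.2) can be decoded as

$$
\omega\,\Gamma_Z+\sum_{i\le r}(1-\lambda_i-\omega)\,\widehat q_i\widehat q_i^\top,\qquad \omega=\exp\Big(-\frac{S_r}{p-r}\Big). \tag{2.3}
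$$

This matrix spreads the neglected variance reduction evenly over the unresolved directions, and lowers the squared error by $S_r^2/(2(p-r))$. The question is whether a more elaborate scheme can gain substantially more.

#### 2.2.3. Optimality among all schemes

Write $\operatorname{eig}_i$ for the $i$th largest eigenvalue of a symmetric matrix, and $\mathbb O_p$ for the orthogonal group. If $U$ has orthonormal columns, Cauchy interlacing gives $\operatorname{eig}_{r+1}(U^\top\Sigma U)\le\operatorname{eig}_{r+1}(\Sigma)$. The next lemma gives a much stronger inequality at some $U$, provided that $\Sigma$ depends on $U$ through few parameters.

**Lemma 2.2 (Interlacing for families of small dimension).** *Let $0\le r<s\le p$, $0\le k<p$, and*

$$
0\le m<(r+1)(p-s-k+r+1). \tag{2.4}
$$

*Let $R\mapsto x(R)$ map $\mathbb O_p$ continuously onto a metric space $\mathcal C$ of covering dimension at most $m$. Let $\Sigma$ be a continuous map from $\mathcal C$ to the symmetric $p\times p$ matrices. Then there is $R\in\mathbb O_p$, with first $s$ columns $U$, such that*

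$$
\operatorname{eig}_{r+1}\big(U^\top\Sigma(x(R))\,U\big)\le\operatorname{eig}_{k+1}\big(\Sigma(x(R))\big).
$$

When $s,k\ll p$, condition (2.4) allows nearly $(r+1)p$ parameters. This leads to our main result.

**Theorem 2.3 (Optimal covariance approximation among all schemes).** *Let $0\le r<s$ and $0\le m<(r+1)(p-2s+r+2)$. Then $w_m^2\ge V_{r,s}$. If also $m\ge rp$, then*

$$
\eta_r^2-\frac{S_r^2}{2(s-r)}\ \le\ w_m^2\ \le\ \eta_r^2-\frac{S_r^2}{2(p-r)}. \tag{2.5}
$$

To describe large QoIs, fix an infinite sequence $1>\lambda_1\ge\lambda_2\ge\dots\ge0$. A *refinement sequence* consists of one problem for each $p$, with QoI dimension $p$ and eigenvalues $\lambda_1,\dots,\lambda_p$. The budget $m$ may depend on $p$.

**Corollary 2.4 (Sharp asymptotics).** *The following hold along a refinement sequence with $\sum_i\lambda_i^2<\infty$.*

1. *Fix $r$ and $\theta<r+1$, and let $rp\le m\le\theta p$. Then*
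$$
\lim_{p\to\infty}w_m^2=\frac12\sum_{i>r}\ln^2(1-\lambda_i).
$$
*If $0<\sum_{i>r}\lambda_i<\infty$, then $\eta_r^2-w_m^2$ is of exact order $1/p$.*

2. *Suppose $\lambda_i\sim c\,i^{-\alpha}$ with $c>0$ and $\alpha>1/2$. If $m/p\to\infty$ and $m/p^2\to0$, then*
$$
w_m^2\sim\eta_{\lfloor m/p\rfloor}^2\sim\frac{c^2}{2(2\alpha-1)}\Big(\frac mp\Big)^{1-2\alpha}.
$$

By the first part, the limiting error is a step function of $m/p$. A budget covering a fixed fraction of one more direction brings no gain in the limit. By the second part, the low-rank update also has the optimal leading constant for budgets such as $p\log p$ or $p^{3/2}$.

#### 2.2.4. Remarks on the hypotheses

A comparison with all schemes cannot be made for a single $G$, since a constant decoder could return the exact answer for that operator. We take the worst case over $\mathcal G$ because its members are indistinguishable in the error formula of Theorem 2.1. Our bounds do not exclude gains on subfamilies with further structure, such as the spatial locality exploited in [1, 13].

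Continuity of the encoder cannot be dropped either. A finite net of $\mathcal G$ would give arbitrarily small error with a zero-dimensional code. Algorithms that make discontinuous choices, such as pivoting, therefore fall outside Theorem 2.3.

#### 2.2.5. Low-rank updates of a surrogate

One may also replace $\Gamma_Z$ in $\mathcal M_j^Z$ by a surrogate adapted to $G$, and then choose the best rank-$j$ update. In the next theorem, this last choice need not be continuous.

**Theorem 2.5 (Updates of a surrogate).** *Let $\widehat\Gamma=\mathsf D(\mathsf E(G))$ be an $m$-parameter scheme with a continuous decoder, and put*

$$
\Delta_j=\sup_{G\in\mathcal G}\ \inf\big\{d_{\mathcal R}(\Gamma_{Z|Y},\widehat\Gamma-KK^\top):\ \operatorname{rank}K\le j,\ \widehat\Gamma-KK^\top\succ0\big\}.
$$

1. *If $r+j<s$ and $m<(r+1)(p-2s+r+2)$, then $\Delta_j^2\ge V_{r+j,s}$.*
2. *Suppose $\widehat\Gamma-\Gamma_Z$ has at most $k$ negative eigenvalues for every $G$. If $r+j<N$ and $m<(r+1)(p-N-k+r+1)$, then $\Delta_j\ge\eta_{r+j}$.*

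The second bound has no correction term, and it contains the optimality statement of Theorem 2.1. To see this, take $m=r=k=0$ and $\widehat\Gamma=\Gamma_Z$. The inner infimum is then independent of $G$, by congruence invariance. The second bound also applies, with $k=N$, to every continuous scheme that never understates uncertainty, meaning that $\widehat\Gamma\succeq\Gamma_{Z|Y}$.

### 2.3. Approximation of the posterior mean of the QoI

Now let the decoder return a measurable, possibly nonlinear, estimator $\widehat\mu:\mathbb R^d\to\mathbb R^p$. We use the excess Bayes risk from [22] and define

$$
\mathcal B_m=\inf_{(\mathsf E,\mathsf D)}\ \sup_{G\in\mathcal G}\ \mathbb E\,\big\|\widehat\mu(\boldsymbol Y)-\mu_{Z|Y}(\boldsymbol Y)\big\|^2_{\Gamma_{Z|Y}^{-1}} .
$$

The best linear estimator of rank $r$ is $\widetilde\mu_r(y)=\sum_{i\le r}\lambda_i\widehat q_iq_i^\top y$ [22]. It is determined by the code (2.2), since the $q_i$ are common to $\mathcal G$.

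**Theorem 2.6 (Optimal mean approximation among all schemes).** *If $0\le r<s\le N$ and $m<(r+1)(p-2s+r+1)$, then $\mathcal B_m\ge\sum_{i=r+1}^s\lambda_i/(1-\lambda_i)$. In particular, if $r<N$ and*

$$
rp\le m<(r+1)(p-2N+r+1),
$$

*then $\widetilde\mu_r$ is exactly minimax, and*

$$
\mathcal B_m=\sum_{i>r}\frac{\lambda_i}{1-\lambda_i}.
$$

### 2.4. Approximation of the posterior distribution of the QoI

Finally, let the decoder return any Markov kernel $\widehat\nu(\cdot\,|\,y)$ from $\mathbb R^d$ to $\mathbb R^p$. This includes mixtures, transport maps and conditional normalizing flows. For a convex $f:(0,\infty)\to\mathbb R$ with $f(1)=0$, let $D_f$ be the associated $f$-divergence, and put

$$
\mathcal D_m^f=\inf_{(\mathsf E,\mathsf D)}\ \sup_{G\in\mathcal G}\ \mathbb E\,D_f\big(\nu_{Z|Y}\,\|\,\widehat\nu(\cdot\,|\,\boldsymbol Y)\big).
$$

**Theorem 2.7 (Optimality in distribution).** *Fix $r$ and $\theta<r+1$, and let $rp\le m\le\theta p$. Along any refinement sequence, and for every such $f$,*

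$$
\lim_{p\to\infty}\mathcal D_m^f=\lim_{p\to\infty}\mathbb E\,D_f\big(\nu_{Z|Y}\,\|\,\mathcal N(\widetilde\mu_r(\boldsymbol Y),\widetilde\Gamma_r)\big).
$$

*Both limits exist in $[0,\infty]$, and the expectation on the right does not depend on $G\in\mathcal G$. For the Kullback–Leibler divergence, the common value is $-\frac12\sum_{i>r}\ln(1-\lambda_i)$.*

Thus one Gaussian approximation is asymptotically minimax for total variation, squared Hellinger distance and both directions of the Kullback–Leibler divergence.

## 3. Proof-of-concept example

Let $\Gamma_{\rm pr}=I_n$, $\Gamma_{\rm obs}=I_{20}$ and $\mathcal O=[I_p\ \ 0]$, with $p=10^5$. Take $G_0=[\operatorname{diag}(\delta_i)\ \ 0]$, where $\ln(1+\delta_i^2)=2^{4-i}$ for $i\le20$. Then $N=20$ and $a_i=2^{4-i}$ for $i\le N$. Each $G\in\mathcal G$ observes twenty orthonormal functionals of the QoI, with gains $\delta_i$.

Choose $r=9$. Summing the geometric series gives $S_9^2/(2\eta_9^2)<3$, so (2.5) yields $w_m^2\ge(1-3/(s-9))\,\eta_9^2$.

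| Budget $m$ | Argument | Bound on $w_m/\eta_9$ |
|---|---|---|
| $900{,}000$ | Theorem 2.3, $s=5005$ | $>0.9996$ |
| $990{,}000$ | Theorem 2.3, $s=505$ | $>0.9969$ |
| $1{,}000{,}000$ | rank-10 update | $<0.5$ |

At equal storage, no scheme reduces the worst-case error of the rank-9 update by as much as $0.04\%$. Another $90{,}000$ parameters bring the possible gain to at most $0.31\%$. With $10{,}000$ more, the tenth direction can be stored and the error is halved. For the mean, Theorem 2.6 shows that the rank-9 estimator is exactly minimax for $900{,}000\le m<999{,}700$.

## 4. Conclusions

The error formulas of [22] describe a limit on all continuous parameterizations of a high-dimensional goal-oriented posterior. Over problems with a given pencil, the low-rank approximations are asymptotically minimax for the covariance and for the distribution. For the mean, they are exactly minimax once $p$ is large enough relative to the rank of the pencil.

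We have not determined $w_m$ exactly at finite $p$, since the two corrections in (2.5) have different constants. Sharp constants for families of forward operators with spatial structure are another natural subject for future work.

## Appendix A. Dimension, geodesics and divergences

Besides the Courant–Fischer, Weyl, Cauchy interlacing and Eckart–Young theorems, we use the following standard facts.

**(A1)** Every open cover of a compact subset of a metric space of covering dimension at most $m$ has a finite, relatively open refinement in which no point lies in more than $m+1$ sets [16].

**(A2)** A continuous self-map of a compact manifold without boundary is onto if it is homotopic to the identity. Indeed, it has degree one modulo 2 on each component [14].

**(A3)** Semialgebraic maps do not increase dimension. If a semialgebraic map has image of dimension at most $m$ and fibers of dimension at most $h$, then its domain has dimension at most $m+h$ [6].

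**(A4)** The geodesic $A^{1/2}(A^{-1/2}BA^{-1/2})^tA^{1/2}$, $0\le t\le1$, between SPD matrices $A$ and $B$ is continuous in $(A,B,t)$. For every SPD matrix $C$, the function $d_{\mathcal R}(C,\cdot)$ is convex along it [5, Chapter 6].

**(A5)** An $f$-divergence does not increase when the same Markov kernel is applied to both arguments. It is jointly lower semicontinuous in total variation. For joint laws with a common marginal, it equals the average divergence between the conditional laws [18].

**(A6)** Let $\gamma_p=\mathcal N(0,I_p)$ and $0<\rho<1$. The kernel $z\mapsto\rho z+\sqrt{1-\rho^2}\,\zeta$, with $\zeta\sim\gamma_p$, is reversible for $\gamma_p$. It multiplies the degree-$i$ Hermite component $h_i$ of a function $h$ by $\rho^i$. Moreover, $\|\nabla h\|_{L^2(\gamma_p)}^2=\sum_i i\|h_i\|_{L^2(\gamma_p)}^2\ge\operatorname{Var}_{\gamma_p}(h)$ [2].

## Appendix B. Proofs of the main results

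**Proof of Lemma 2.2.** Suppose that the conclusion fails. By compactness, there is $\delta>0$ such that

$$
\operatorname{eig}_{r+1}(U^\top\Sigma U)-\operatorname{eig}_{k+1}(\Sigma)\ge3\delta
$$

for every $R=[U\ \ U_\perp]$, where $\Sigma=\Sigma(x(R))$.

*Step 1: reduction to a polyhedron.* By (A1), we can cover $\mathcal C$ by finitely many nonempty open sets, on each of which $\Sigma$ varies by at most $\delta$ in operator norm, with no point in more than $m+1$ of them. Choose a point $x_i$ in each set and a subordinate partition of unity $(\phi_i)$. Replace $\Sigma$ by $\sum_i\phi_i\,\Sigma(x_i)$.

By Weyl's inequality, the gap above is still at least $\delta$. The new map takes values in a finite union $\mathcal P$ of convex hulls of at most $m+1$ matrices. The set $\mathcal P$ is semialgebraic and has dimension at most $m$.

*Step 2: a deformation of $\mathbb O_p$.* Let $(\cdot)_+$ denote the positive part of a symmetric matrix, and define

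$$
W=W(\Sigma)=\big(\Sigma-\operatorname{eig}_{k+1}(\Sigma)I\big)_+,\qquad B=U^\top WU,\qquad \widetilde U=WU+U(\delta I-B)_+ .
$$

These matrices depend continuously on $R$, and $\operatorname{rank}W\le k$. Since $W\succeq\Sigma-\operatorname{eig}_{k+1}(\Sigma)I$, we have $\operatorname{eig}_{r+1}(B)\ge\delta$. In particular, $k\ge r+1$. Also,

$$
U^\top\widetilde U=B+(\delta I-B)_+\succeq\delta I .
$$

For $0\le\tau\le1$, put $R_\tau=[(1-\tau)U+\tau\widetilde U\ \ \ U_\perp]$. The matrix $R^\top R_\tau$ is block triangular with positive definite diagonal blocks, so $R_\tau$ is invertible.

Gram–Schmidt orthonormalization of $R_\tau$ gives a homotopy of self-maps of $\mathbb O_p$ that starts at the identity. By (A2), the final map is onto. Gram–Schmidt preserves the span of the first $s$ columns. Hence every $s$-dimensional subspace $F\subset\mathbb R^p$ equals $\operatorname{ran}\widetilde U$ for some $R$.

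*Step 3: a dimension count.* If $v$ lies in the span of the leading $r+1$ eigenvectors of $B$, then $(\delta I-B)_+v=0$. Thus $\widetilde Uv=WUv\in\operatorname{ran}W$. As $\widetilde U$ is injective,

$$
\dim(\operatorname{ran}\widetilde U\cap\operatorname{ran}W)\ge r+1 .
$$

Identify the Grassmannian $\mathrm{Gr}(s,p)$ with the orthogonal projectors of rank $s$. By Step 2, the semialgebraic set

$$
\big\{(\Sigma,F)\in\mathcal P\times\mathrm{Gr}(s,p):\ \dim\big(F\cap\operatorname{ran}W(\Sigma)\big)\ge r+1\big\}
$$

projects onto $\mathrm{Gr}(s,p)$, which has dimension $s(p-s)$.

For fixed $\Sigma$, each admissible $F$ is obtained in two steps. First choose an $(r+1)$-dimensional subspace of $\operatorname{ran}W$, and then an $s$-dimensional subspace containing it. These choices have dimensions at most $(r+1)(k-r-1)$ and $(s-r-1)(p-s)$. By (A3),

$$
s(p-s)\le m+(r+1)(k-r-1)+(s-r-1)(p-s).
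$$

This rearranges to $m\ge(r+1)(p-s-k+r+1)$, contradicting (2.4). $\square$

The next three lemmas connect Lemma 2.2 with the inverse problem.

**Lemma B.1 (Canonical coordinates).** *There is a square matrix $L$ with $LL^\top=\Gamma_Z$ for which the following hold.*

1. *For each $G\in\mathcal G$, the vectors $u_i=L^{-1}\widehat q_i$, $i\le N$, are orthonormal. The variables $\xi_i=\sqrt{\lambda_i}\,q_i^\top\boldsymbol Y$, $i\le N$, are independent standard Gaussians, and*
$$
L^{-1}\boldsymbol Z\,|\,\boldsymbol Y\sim\mathcal N\Big(\sum_{i\le N}\sqrt{\lambda_i}\,\xi_iu_i,\ I-\sum_{i\le N}\lambda_iu_iu_i^\top\Big). \tag{B.1}
$$
2. *There is a continuous map $R\mapsto G_R$ from $\mathbb O_p$ to $\mathcal G$ such that, for $G_R$, the vector $u_i$ is the $i$th column of $R$.*

*Proof.* Start with any square root $L$ of $\Gamma_Z$. The standard Gaussian vectors $L^{-1}\boldsymbol Z$ and $\Gamma_Y^{-1/2}\boldsymbol Y$ have cross-covariance $M=L^{-1}\mathcal O\Gamma_{\rm pr}G^\top\Gamma_Y^{-1/2}$. By (2.1), the nonzero eigenvalues of $M^\top M$ are the $\lambda_i$, with orthonormal eigenvectors $v_i=\sqrt{\lambda_i}\,\Gamma_Y^{1/2}q_i$. Since $Mv_i=\sqrt{\lambda_i}\,u_i$, we obtain the singular value decomposition $M=\sum_{i\le N}\sqrt{\lambda_i}\,u_iv_i^\top$. Gaussian conditioning gives part 1.

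Multiply $L$ on the right by an orthogonal matrix so that, for $G_0$, the $u_i$ are the first $N$ coordinate vectors. The matrix $J=\Gamma_{\rm pr}^{1/2}\mathcal O^\top L^{-\top}$ has orthonormal columns. Therefore $T_R=JR^\top J^\top+I-JJ^\top$ is orthogonal. Set

$$
G_R=G_0\Gamma_{\rm pr}^{1/2}T_R\Gamma_{\rm pr}^{-1/2}.
$$

Then $G_R\Gamma_{\rm pr}G_R^\top=G_0\Gamma_{\rm pr}G_0^\top$. Because $J^\top T_R^\top=RJ^\top$, we also have

$$
L^{-1}\mathcal O\Gamma_{\rm pr}G_R^\top=R\,L^{-1}\mathcal O\Gamma_{\rm pr}G_0^\top .
$$

These two identities show that $G_R\in\mathcal G$ and prove part 2. $\square$

All our lower bounds use only the operators $G_R$. Write $R=[u_1,\dots,u_p]$ and $U=[u_1,\dots,u_s]$. The covariance in (B.1) is then

$$
C_R=\sum_{i\le p}e^{-a_i}u_iu_i^\top .
$$

Given an encoder, put $x(R)=\mathsf E(G_R)$ and $\mathcal C=x(\mathbb O_p)$. The space $\mathcal C$ is compact and has dimension at most $m$.

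**Lemma B.2 (Continuous decoders suffice).** *Let $\mathcal V$ be either a convex set of matrices with its line segments, or the SPD cone with its geodesics. Let $\mathcal L:\mathbb O_p\times\mathcal V\to\mathbb R$ be continuous, and convex along these paths in its second argument. Suppose a map $\Phi_0:\mathcal C\to\mathcal V$ satisfies $\mathcal L(R,\Phi_0(x(R)))<c$ for all $R$. Then some continuous map $\mathcal C\to\mathcal V$ satisfies the same inequality.*

*Proof.* For $y\in\mathcal C$, the set $\{x(R):\mathcal L(R,\Phi_0(y))\ge c\}$ is compact and does not contain $y$. Choose a continuous $\chi_y:\mathcal C\to[0,1]$ that vanishes on this set and equals one near $y$. By compactness, there are $y_1,\dots,y_h$ such that the sets $\{\chi_{y_i}=1\}$ cover $\mathcal C$.

Put $\Phi_1\equiv\Phi_0(y_1)$. For $i\ge2$, let $\Phi_i(x)$ be the point at time $\chi_{y_i}(x)$ on the path from $\Phi_{i-1}(x)$ to $\Phi_0(y_i)$. The map $\Phi_h$ is continuous.

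Fix $R$, write $x=x(R)$, and choose $i$ with $\chi_{y_i}(x)=1$. Then $\Phi_i(x)=\Phi_0(y_i)$ lies in the set $\{\mathcal L(R,\cdot)<c\}$. Each later step either does nothing or moves toward another point of that set. By convexity, $\Phi_h(x)$ lies in the set too. $\square$

**Lemma B.3.** *Let $\Phi\succ0$, $0\le r<s\le p$ and $t\in\mathbb R$. Suppose $v^\top\Phi v\ge e^{-t}|v|^2$ on a subspace $F_1$ of codimension at most $r$ in $\operatorname{ran}U$. Then*

$$
d_{\mathcal R}^2(C_R,\Phi)\ge\frac12\sum_{i=r+1}^s(a_i-t)_+^2 .
$$

*If also $v^\top\Phi v\le e^{-t}|v|^2$ on an $s$-dimensional subspace $F_2\subset\mathbb R^p$, then $d_{\mathcal R}^2(C_R,\Phi)\ge V_{r,s}$.*

*Proof.* Let $\sigma_1\ge\dots\ge\sigma_p$ be the eigenvalues of $(\Phi,C_R)$, and let $r<i\le s$. The space $F_1\cap\operatorname{span}(u_1,\dots,u_i)$ has dimension at least $i-r$. On this space, $v^\top C_Rv\le e^{-a_i}|v|^2$. By Courant–Fischer,

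$$
\ln\sigma_{i-r}\ge a_i-t, \tag{B.2}
$$

which proves the first claim.

Likewise, $F_2\cap\operatorname{span}(u_i,\dots,u_p)$ has dimension at least $s-i+1$. On this space, $v^\top C_Rv\ge e^{-a_i}|v|^2$, so

$$
\ln\sigma_{p-s+i}\le a_i-t. \tag{B.3}
$$

Use (B.2) when $a_i>t$ and (B.3) when $a_i<t$. The eigenvalues selected in the first case exceed one, and those in the second are below one. Hence no index is used twice, and $\sum_l\ln^2\sigma_l\ge\sum_{i=r+1}^s(a_i-t)^2\ge2V_{r,s}$. $\square$

**Proof of Theorem 2.3.** The hypothesis implies $p\ge2s-r-1\ge s$. Suppose that some scheme has worst-case squared error below $V_{r,s}$. Apply Lemma B.2 and (A4) to $\Phi_0=L^{-1}\mathsf D L^{-\top}$ and $\mathcal L(R,\Phi)=d_{\mathcal R}(C_R,\Phi)$. We obtain a continuous SPD-valued map $\Phi$ with

$$
d_{\mathcal R}^2\big(C_R,\Phi(x(R))\big)<V_{r,s}\quad\text{for all }R .
$$

Now apply Lemma 2.2 with $\Sigma=-\Phi$ and $k=s-1$. At the resulting $R$, let $e^{-t}$ be the $s$th smallest eigenvalue of $\Phi$. The $(r+1)$st smallest eigenvalue of $U^\top\Phi U$ is at least $e^{-t}$, which supplies the space $F_1$ of Lemma B.3. The lowest $s$ eigenvectors of $\Phi$ supply $F_2$. That lemma gives a contradiction, so $w_m^2\ge V_{r,s}$.

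Next, put $S'=\sum_{i=r+1}^sa_i$. For $i>s$, monotonicity gives $a_i\le S'/(s-r)$. Therefore

$$
2\eta_r^2-2V_{r,s}=\frac{S'^2}{s-r}+\sum_{i>s}a_i^2\le\frac{S'^2+S'(S_r-S')}{s-r}\le\frac{S_r^2}{s-r}.
$$

This proves the lower bound in (2.5).

For the upper bound, whiten (2.3) by $L$. For every $G\in\mathcal G$, the result agrees with the covariance in (B.1) on $u_1,\dots,u_r$, and equals $\omega I$ on their orthogonal complement. Its squared error is therefore

$$
\frac12\sum_{i=r+1}^p\Big(a_i-\frac{S_r}{p-r}\Big)^2=\eta_r^2-\frac{S_r^2}{2(p-r)}.\qquad\square
$$

**Proof of Corollary 2.4.** Let $T_h=(\sum_{i>h}a_i^2)^{1/2}$, where the sum runs over the infinite sequence. For $r\le h\le s$, split $\sum_{i=r+1}^sa_i$ at $h$ and apply Cauchy–Schwarz to each part. Since $(h-r)/(s-r)\le h/s$, this gives

$$
2V_{r,s}\ge T_r^2-T_s^2-\big(\sqrt{h/s}\;T_r+T_h\big)^2. \tag{B.4}
$$

For part 1, every fixed $s>r$ is admissible in Theorem 2.3 once $p$ is large. Letting $s\to\infty$ and then $h\to\infty$ in (B.4) gives $\liminf_p2w_m^2\ge T_r^2$. Conversely, $2w_m^2\le2\eta_r^2\le T_r^2$.

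If $0<\sum_{i>r}\lambda_i<\infty$, then $S_r$ tends to a finite positive limit. The order $1/p$ follows from (2.5) with $s=\lfloor(1-\theta/(r+1))\,p/2\rfloor$.

For part 2, we have $T_h^2\sim c^2h^{1-2\alpha}/(2\alpha-1)$. Take

$$
s=\lceil\sqrt m\,\rceil,\qquad r=\Big\lfloor\frac m{p-2s}\Big\rfloor,\qquad h=\lceil\sqrt{rs}\,\rceil .
$$

Then $s/p\to0$, $r\sim m/p$, $r/h\to0$ and $h/s\to0$. The pair $(r,s)$ is admissible for large $p$, so (B.4) gives $2w_m^2\ge(1-o(1))T_r^2$. On the other hand, $2w_m^2\le2\eta_{\lfloor m/p\rfloor}^2\le T_{\lfloor m/p\rfloor}^2\sim T_r^2$. $\square$

**Proof of Theorem 2.5.** Here $\Phi=L^{-1}\mathsf D L^{-\top}$ is already continuous.

For part 1, choose $R$, $t$, $F_1$ and $F_2$ as in the proof of Theorem 2.3. Given an admissible $K$, put $K'=L^{-1}K$. The matrix $\Phi-K'K'^\top$ still satisfies the upper bound on $F_2$. It satisfies the lower bound on $F_1\cap\ker K'^\top$, which has codimension at most $r+j$ in $\operatorname{ran}U$. Lemma B.3, with $r+j$ in place of $r$, proves the claim.

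For part 2, the hypotheses imply $k<p$. Apply Lemma 2.2 to $-\Phi$ with $s=N$ and the given $k$. Since $\Phi-I$ has at most $k$ negative eigenvalues, $\operatorname{eig}_{k+1}(-\Phi)\le-1$. Thus $v^\top\Phi v\ge|v|^2$ on a subspace of codimension at most $r$ in $\operatorname{ran}U$. Intersect this subspace with $\ker K'^\top$, and use the first claim of Lemma B.3 with $t=0$ and $r+j$ in place of $r$. $\square$

**Proof of Theorem 2.6.** Put $\Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_s)$, $\xi=(\xi_1,\dots,\xi_s)^\top$ and $c=\sum_{i=r+1}^s\lambda_i/(1-\lambda_i)$. Suppose that some scheme has worst-case risk below $c$.

Each estimator $\widehat\mu_x$, $x\in\mathcal C$, is then square integrable. The law of $\boldsymbol Y$ is common to $\mathcal G$, so

$$
\Phi_0(x)=\mathbb E\big[L^{-1}\widehat\mu_x(\boldsymbol Y)\,\xi^\top\big]\in\mathbb R^{p\times s}
$$

depends only on $x$. By (B.1) and Bessel's inequality, the risk at $G_R$ is at least $\|C_R^{-1/2}(\Phi_0(x(R))-U\Lambda^{1/2})\|_F^2$. Left multiplication by $U^\top$ does not increase this norm. Hence the risk is at least $\mathcal L(R,\Phi_0(x(R)))$, where

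$$
\mathcal L(R,\Phi)=\big\|(I-\Lambda)^{-1/2}(U^\top\Phi-\Lambda^{1/2})\big\|_F^2 .
$$

Lemma B.2 gives a continuous $\Phi$ with $\mathcal L(R,\Phi(x(R)))<c$ for all $R$.

Apply Lemma 2.2 with $\Sigma=\Phi\Phi^\top$ and $k=s$, noting that the hypothesis implies $s<p$. Since $\operatorname{eig}_{s+1}(\Sigma)=0$, there is $R$ with $\operatorname{rank}(U^\top\Phi)\le r$. Eckart–Young then gives $\mathcal L(R,\Phi)\ge c$, a contradiction.

Finally, (B.1) shows that $\widetilde\mu_r$ has risk $\sum_{i>r}\lambda_i/(1-\lambda_i)$ for every $G\in\mathcal G$. Taking $s=N$ proves the equality. $\square$

For the last theorem we need a version of Lemma 2.2 in which $\Sigma$ may be discontinuous.

**Lemma B.4.** *Let $r,s,k,m$ be as in Lemma 2.2. Let $\Sigma$ be any map from $\mathcal C$ to the positive semidefinite $p\times p$ matrices of trace at most $\tau$. Then there are $R\in\mathbb O_p$ and $H\in\mathbb R^{s\times(s-r)}$ with $H^\top H=I$ such that*

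$$
\operatorname{tr}\big(H^\top U^\top\Sigma(x(R))\,UH\big)\le\frac{(s-r)\,\tau}{k+1}.
$$

*Proof.* The minimum of the left side over $H$ is the sum of the $s-r$ smallest eigenvalues of $U^\top\Sigma U$. It is continuous in $(R,\Sigma)$ and concave in $\Sigma$. Suppose it exceeds the right side for every $R$. Lemma B.2, applied to its negative, allows us to take $\Sigma$ continuous. By Lemma 2.2, there is then an $R$ at which each of these eigenvalues is at most $\operatorname{eig}_{k+1}(\Sigma)\le\tau/(k+1)$. This is a contradiction. $\square$

We will apply Lemma B.4 to a matrix of averaged gradients. Using such a matrix with a functional inequality to find uninformative directions is the idea behind [9, 25]. Here we first truncate and smooth the approximating measure, which need not have a density.

**Proof of Theorem 2.7.** Let $\beta_\lambda$ be the bivariate Gaussian law with standard marginals and correlation $\sqrt\lambda$. Put

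$$
A_s=D_f\Big(\bigotimes_{i=r+1}^s\beta_{\lambda_i}\ \Big\|\ \beta_0^{\otimes(s-r)}\Big).
$$

By (A5), $A_s$ is nondecreasing in $s$.

Write $z=L^{-1}\boldsymbol Z$. By (B.1), the exact joint law and the joint law of the rank-$r$ approximation are products that differ only in the factors $(u_i^\top z,\xi_i)$, $r<i\le N$. These factors are $\beta_{\lambda_i}$ and $\beta_0$, respectively. The approximation therefore has error $A_p$ for every $G$, and $\mathcal D_m^f\le A_p$. The Kullback–Leibler value follows from $D_{\rm KL}(\beta_\lambda\|\beta_0)=-\frac12\ln(1-\lambda)$.

If $\lambda_{r+1}=0$, we are done. Otherwise, it suffices to prove that $\liminf_p\mathcal D_m^f\ge A_s$ for each fixed $s>r$ with $\lambda_s>0$. Fix $\rho\in(0,1)$ and an arbitrary scheme for each $p$. Define $\xi$ and $\Lambda$ as in the proof of Theorem 2.6, and set

$$
\ell=s-r,\qquad k=\lfloor\sqrt p\rfloor,\qquad b=p^{1/4},\qquad\gamma=\gamma_p\otimes\gamma_s .
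$$

Condition (2.4) holds for large $p$.

Let $P_R$ be the exact law of $(z,\xi)$ for $G_R$. Let $Q_x$ be its law when $\boldsymbol Z$ is drawn from the decoded kernel with code $x$. Both have $\xi$-marginal $\gamma_s$. By (A5), the error at $G_R$ is at least $D_f(P_R\|Q_{x(R)})$.

*Step 1: a matrix attached to each code.* Let $g_x$ be the density of the absolutely continuous part of $Q_x$ with respect to $\gamma$. Obtain $\Omega_x$ from $\{g_x\le b\}$ by removing a $\gamma$-null set that carries the singular part. Put $h_x=g_x\mathbf 1_{\Omega_x}$. Then

$$
Q_x|_{\Omega_x}=h_x\gamma,\qquad\gamma(\Omega_x^c)\le1/b,\qquad\|h_x\|_{L^2(\gamma)}^2\le b .
$$

Define

$$
\bar h_x(z,\xi)=\int h_x\big(\rho z+\sqrt{1-\rho^2}\,\zeta,\ \xi\big)\,\gamma_p(d\zeta),\qquad
\Sigma(x)=\int\nabla_z\bar h_x\,(\nabla_z\bar h_x)^\top d\gamma .
$$

By (A6), $\operatorname{tr}\Sigma(x)\le b\sup_i i\rho^{2i}\le b/(1-\rho^2)$. Lemma B.4 provides $R$ and $H$ such that, with $x=x(R)$ and $V=UH$,

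$$
\operatorname{tr}\big(V^\top\Sigma(x)V\big)\le\frac{\ell\,p^{-1/4}}{1-\rho^2}. \tag{B.5}
$$

We fix these choices and drop the subscript $x$.

*Step 2: a Markov kernel.* Given $(z,\xi)$, draw an independent $\zeta\sim\gamma_p$. Set $z'=\rho z+\sqrt{1-\rho^2}\,\zeta$ if $(z,\xi)\in\Omega$, and $z'=\zeta$ otherwise. Output $(v,\xi)=(V^\top z',\xi)$.

Under $Q$, reversibility shows that the output has density $1+\psi(v,\xi)-\psi_0(\xi)$ with respect to $\gamma_\ell\otimes\gamma_s$, where

$$
\psi(v,\xi)=\mathbb E_\gamma\big[\bar h\mid V^\top z=v,\ \xi\big],\qquad
\psi_0(\xi)=\int h(z,\xi)\,\gamma_p(dz)=\int\psi(v,\xi)\,\gamma_\ell(dv).
$$

The term $\psi$ comes from $\Omega$, and $1-\psi_0$ comes from its complement. The variance inequality in (A6) and Jensen's inequality give

$$
\|\psi-\psi_0\|_{L^2}^2\le\|\nabla_v\psi\|_{L^2}^2\le\operatorname{tr}(V^\top\Sigma V).
$$

By (B.5), the output law under $Q$ tends to $\gamma_\ell\otimes\gamma_s$ in total variation.

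Under $P_R$, a Gaussian integral gives $\|dP_R/d\gamma\|_{L^2(\gamma)}^2=\prod_{i\le s}(1-\lambda_i)^{-1}$. By Cauchy–Schwarz,

$$
P_R(\Omega^c)\le b^{-1/2}\prod_{i\le s}(1-\lambda_i)^{-1/2}\longrightarrow0 .
$$

The output law under $P_R$ is therefore within $o(1)$, in total variation, of the Gaussian law $P'$ with standard marginals and cross-covariance $\rho H^\top\Lambda^{1/2}$.

*Step 3: reduction to independent pairs.* By Cauchy interlacing, the $i$th singular value of $\rho H^\top\Lambda^{1/2}$ is at least $\rho\sqrt{\lambda_{r+i}}$. Rotate $v$ and $\xi$ to the singular vector bases, and discard the last $r$ coordinates of $\xi$. Then replace each $v_i$ by $c_iv_i+\sqrt{1-c_i^2}\,\zeta_i$, using fresh standard Gaussians $\zeta_i$. Choose $c_i\in[0,1]$ so that the $i$th correlation under $P'$ becomes $\rho\sqrt{\lambda_{r+i}}$.

This second kernel sends $P'$ to $\bigotimes_{i=r+1}^s\beta_{\rho^2\lambda_i}$, and sends $\gamma_\ell\otimes\gamma_s$ to $\beta_0^{\otimes\ell}$. It does not increase total variation. Thus the images of $P_R$ and $Q$ under the composed kernel converge in total variation to these two fixed laws. Since the schemes were arbitrary, (A5) yields

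$$
\liminf_{p\to\infty}\mathcal D_m^f\ge D_f\Big(\bigotimes_{i=r+1}^s\beta_{\rho^2\lambda_i}\ \Big\|\ \beta_0^{\otimes\ell}\Big).
$$

Letting $\rho\uparrow1$ and using lower semicontinuity again gives $\liminf_p\mathcal D_m^f\ge A_s$. $\square$
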